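# Steganographic Capacity by Stratified Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—This work gives a short, self-contained proof of the Harmsen–Pearlman formula for the $(\epsilon,\delta)$-secure capacity of a steganographic channel. The setting is theirs: channels and steganalyzers are arbitrary, codes are deterministic, and error and detection are averaged over a uniform message. The input distribution is sorted by probability of detection and cut into equal slices. One codeword is drawn from each slice except the last, which is replaced by a signal that is hard to detect. The codebook is then no more detectable than the input, and a union bound controls the error.

No maximal code, expurgation or concentration inequality is used. The argument also supplies a step missing from the original proof.

*Index Terms*—Steganographic capacity, information spectrum, stratified sampling, average cost constraint

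## I. Introduction

### A. Background

A steganographic code must be decoded correctly and must escape a detector. Harmsen and Pearlman [1, Thm. 2.1] gave a formula for the best rate when these two tasks may fail with probabilities $\epsilon$ and $\delta$. It is the general $\epsilon$-capacity formula of Verdú and Han [2], [3], restricted to inputs that trigger the detector with asymptotic probability at most $\delta$.

The difficulty is to turn such an input into a single code that meets both requirements. A random code meets each on average, but the reliable codebooks need not be the secure ones. We avoid this by choosing an ensemble in which *the codebook is secure with probability one*. Only the error is then left to average.

### B. Previous Work

The proof in [1] quotes Feinstein's lemma [4] for achievability and the Verdú–Han bound [2] for the converse. It checks the detection constraint for the input distribution, but not for the resulting code. Section III shows that this code can be detected with probability tending to one.

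Detection is a cost averaged over the codebook, so results that constrain every codeword [3], [5] do not apply directly. The closest later work we know is by Hori and Nishiara [6], who allow a fraction of the codewords to exceed a cost limit. This corresponds to detection probabilities that are all 0 or 1. They use a variant of Feinstein's lemma that selects codewords of both kinds. The short achievability proofs in [7], [8], [9] bound the mean error of an ensemble, and would need a further selection step to control detection.

The ingredients used here are classical. Random coding with a threshold test is due to Shannon [10], and the decoder that stops at the first accepted codeword appears in [4], [11]. Drawing one point from each of several equiprobable cells is stratified sampling [12]. Substituting cheap codewords to meet an average cost is also known [13, Thm. 77]. Our converse is the argument of [2], written out in full.

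Our contribution is the construction in Lemma 2.1, which gives Shannon's error bound with no increase in detection probability. We have not seen it elsewhere.

### C. Groundwork

We use the model of [1], with natural logarithms.

*1) Alphabets:* The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are arbitrary measurable spaces in which single points are measurable. All sets and functions are taken to be measurable. The distribution of $X^n$ is written $p_{X^n}$.

*2) Stego-Channel:* A signal $\mathbf x\in\mathcal X^n$ first passes through an *encoder-noise channel* $W^n$. A *steganalyzer* $g_n:\mathcal Y^n\to\{0,1\}$ examines the result and is triggered on the set $\mathcal I_{g_n}=g_n^{-1}(\{1\})$. An *attack channel* $A^n$ then produces the received signal $\mathbf z\in\mathcal Z^n$.

A *stego-channel* $(\mathbf W,\mathbf g,\mathbf A)$ is any sequence of such triples. It enters the proof only through the composite channel $Q^n=A^n\circ W^n$ and the probability that a given signal is detected,

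$$d_n(\mathbf x):=W^n(\mathcal I_{g_n}|\mathbf x).\tag{1}$$

*3) Encoder and Decoder:* A *code* consists of codewords $\mathbf u_1,\dots,\mathbf u_{M_n}\in\mathcal X^n$, not necessarily distinct, and a partition of $\mathcal Z^n$ into decoding regions $\mathcal D_1,\dots,\mathcal D_{M_n}$. Its probabilities of error and detection are

$$\epsilon_n=\frac1{M_n}\sum_{m=1}^{M_n}Q^n(\mathcal D_m^c|\mathbf u_m),\qquad 
\delta_n=\frac1{M_n}\sum_{m=1}^{M_n}d_n(\mathbf u_m).\tag{2}$$

### D. Steganographic Capacity

A real number $R$ is *$(\epsilon,\delta)$-securely achievable* if some sequence of codes satisfies

1) $\limsup_n\epsilon_n\le\epsilon$,
2) $\limsup_n\delta_n\le\delta$,
3) $\liminf_n\frac1n\log M_n\ge R$.

The supremum of these $R$ is $C(\epsilon,\delta|\mathbf W,\mathbf g,\mathbf A)$. Throughout, $\sup\emptyset=-\infty$.

## II. Secure Capacity Formula

### A. Information-Spectrum Methods

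Let $Z^n$ be the output of $Q^n$ for an input $X^n$. For countable alphabets put

$$L(\mathbf x,\mathbf z):=\frac{Q^n(\mathbf z|\mathbf x)}{p_{Z^n}(\mathbf z)},\tag{3}$$

with $L=0$ where the denominator vanishes. We need two facts, valid for all $\theta>0$.

First, $E\,L(X^n,\mathbf z)\le1$, so Markov's inequality gives

$$\Pr\{L(X^n,\mathbf z)>\theta\}\le1/\theta\quad\text{for every }\mathbf z.\tag{4}$$

Second, if $\Pr\{X^n=\mathbf x\}>0$, then $Q^n(\mathbf z|\mathbf x)=L(\mathbf x,\mathbf z)p_{Z^n}(\mathbf z)$ for all $\mathbf z$. For such $\mathbf x$ and any set $\mathcal D$,

$$Q^n\big(\{\mathbf z\in\mathcal D:L(\mathbf x,\mathbf z)\le\theta\}\,\big|\,\mathbf x\big)\le\theta\,p_{Z^n}(\mathcal D).\tag{5}$$

For general alphabets $L$ is a Radon–Nikodym derivative, and Appendix A checks the same two facts. Nothing else depends on the alphabets.

The *information density* is $i(X^n;Z^n)=\log L(X^n,Z^n)$. For any sequence of inputs $\mathbf X=\{X^n\}_{n=1}^\infty$, let

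$$J(R|\mathbf X):=\limsup_{n\to\infty}\Pr\Big\{\tfrac1n i(X^n;Z^n)\le R\Big\}.\tag{6}$$

The *$\delta$-secure inputs* form the set

$$\mathcal S_\delta:=\Big\{\mathbf X:\limsup_{n\to\infty}E\,d_n(X^n)\le\delta\Big\}.\tag{7}$$

### B. Stratified Codes

The following lemma turns an input into a code that is at least as secure.

*Lemma 2.1 (Stratified Code):* For any input $X^n$, any integer $M\ge1$ and any $\theta>0$, there is a code with $M$ messages such that

$$\delta_n\le E\,d_n(X^n),\tag{8}$$

$$\epsilon_n\le\Pr\{L(X^n,Z^n)\le\theta\}+\frac{M-1}{\theta}.\tag{9}$$

*Proof:* Cut $p_{X^n}$, in order of increasing $d_n$, into $M$ slices of mass $1/M$. Explicitly, if $\nu$ is the measure that remains, take the least $t$ with $\nu\{d_n\le t\}\ge1/M$. The next slice is $\nu$ on $\{d_n<t\}$, together with the fraction of $\nu$ on $\{d_n=t\}$ that brings its mass to $1/M$.

Let $P_1,\dots,P_M$ be the normalized slices, so that

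$$P_1+\dots+P_M=M\,p_{X^n}.\tag{10}$$

Let $\mu_m$ be the mean of $d_n$ under $P_m$.

**Code**: For $m<M$, draw the codewords $U_m\sim P_m$ independently. Let $U_M$ be any fixed signal with $d_n(U_M)\le\mu_1$, which exists because $\mu_1$ is a mean of $d_n$. Decode $\mathbf z$ to the least $m<M$ with $L(U_m,\mathbf z)>\theta$, or to $M$ if there is none.

**Detection**: The slices are ordered, so with probability one $d_n(U_m)\le\mu_{m+1}$ for all $m<M$. Therefore

$$\sum_{m=1}^M d_n(U_m)\le(\mu_2+\dots+\mu_M)+\mu_1\overset{(10)}{=}M\,E\,d_n(X^n),\tag{11}$$

which is (8).

**Error**: Let $Z_m$ be the output when $U_m$ is sent. Message $m$ is decoded correctly unless

- (a) $m<M$ and $L(U_m,Z_m)\le\theta$, or
- (b) $L(U_j,Z_m)>\theta$ for some $j<m$.

By (10), the probabilities of (a), summed over $m$, total at most $M\Pr\{L(X^n,Z^n)\le\theta\}$.

Event (b) is impossible for $m=1$. For $m>1$, the output $Z_m$ is independent of $U_1,\dots,U_{m-1}$, and for every $\mathbf z$,

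$$\sum_{j<m}\Pr\{L(U_j,\mathbf z)>\theta\}\overset{(10)}{\le}M\Pr\{L(X^n,\mathbf z)>\theta\}\overset{(4)}{\le}\frac M\theta.\tag{12}$$

The probabilities of (b) thus total at most $(M-1)M/\theta$.

Dividing by $M$ shows that (9) holds for the mean of $\epsilon_n$. Hence (9) holds with positive probability, while (8) holds with probability one. ∎

### C. $(\epsilon,\delta)$-Secure Capacity

We can now prove the main theorem of [1].

*Theorem 2.1 ($(\epsilon,\delta)$-Secure Capacity):* For every stego-channel and all $0\le\epsilon<1$ and $0\le\delta<1$,

$$C(\epsilon,\delta|\mathbf W,\mathbf g,\mathbf A)=\sup_{\mathbf X\in\mathcal S_\delta}\sup\{R:J(R|\mathbf X)\le\epsilon\}.\tag{13}$$

*Proof:*

**Achievability**: Suppose $\mathbf X\in\mathcal S_\delta$ and $J(R'|\mathbf X)\le\epsilon$, and let $R<R'$. Lemma 2.1 with $M_n=\lceil e^{nR}\rceil$ and $\theta=e^{nR'}$ gives codes with

$$\delta_n\le E\,d_n(X^n),\qquad 
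\epsilon_n\le\Pr\Big\{\tfrac1n i(X^n;Z^n)\le R'\Big\}+e^{-n(R'-R)}.\tag{14}$$

Taking upper limits shows that every $R<R'$ is $(\epsilon,\delta)$-securely achievable.

**Converse**: Given any sequence of codes, let $X^n$ be the codeword of a uniform message, so that $E\,d_n(X^n)=\delta_n$. Split the event below according to whether decoding fails or succeeds, and apply (5) to the second part. For any $R'$,

$$\Pr\Big\{\tfrac1n i(X^n;Z^n)\le R'\Big\}
\le\epsilon_n+\frac1{M_n}\sum_{m=1}^{M_n}e^{nR'}p_{Z^n}(\mathcal D_m)
=\epsilon_n+\frac{e^{nR'}}{M_n}.\tag{15}$$

If the codes $(\epsilon,\delta)$-securely achieve $R$, then $\mathbf X\in\mathcal S_\delta$ and the last term tends to zero for every $R'<R$. Thus $J(R'|\mathbf X)\le\epsilon$ for all $R'<R$, and the right side of (13) is at least $R$. ∎

Neither direction increases the detection probability at any blocklength. The same proof therefore applies if the detection constraint is replaced, for both codes and inputs, by a prescribed bound for each $n$.

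### D. Secure Capacity and Strong Converse

Two further results [1, Thms. 2.2 and 2.6] follow from the same inequalities. They involve the spectral information rates

$$\underline I(\mathbf X;\mathbf Z)=\sup\big\{R:\Pr\{\tfrac1n i(X^n;Z^n)\le R\}\to0\big\},$$

$$\overline I(\mathbf X;\mathbf Z)=\inf\big\{R:\Pr\{\tfrac1n i(X^n;Z^n)\le R\}\to1\big\}.$$

*Corollary 2.1 (Secure Capacity):* For every stego-channel and $0\le\delta<1$,

$$C(0,\delta|\mathbf W,\mathbf g,\mathbf A)=\sup_{\mathbf X\in\mathcal S_\delta}\underline I(\mathbf X;\mathbf Z).\tag{16}$$

The case $\delta=0$ is the secure capacity $C(\mathbf W,\mathbf g,\mathbf A)$.

*Proof:* For $\epsilon=0$, the inner supremum in (13) is $\underline I(\mathbf X;\mathbf Z)$. ∎

Fix $\delta$ and write $C$ for the value in (16). The *$\epsilon$-strong converse* holds if $\epsilon_n\to1$ for every sequence of codes with $\limsup_n\delta_n\le\delta$ and $\liminf_n\frac1n\log M_n>C$.

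*Corollary 2.2 ($\epsilon$-Strong Converse):* For every stego-channel and $0\le\delta<1$, the $\epsilon$-strong converse holds exactly when

$$C=\sup_{\mathbf X\in\mathcal S_\delta}\overline I(\mathbf X;\mathbf Z).\tag{17}$$

*Proof:* Assume (17), and take a sequence of codes as in the definition. Choose $R'$ with $C<R'<\liminf_n\frac1n\log M_n$. The input induced by the codes lies in $\mathcal S_\delta$, so the left side of (15) tends to one. Hence $\epsilon_n\to1$.

If (17) fails, then since $\underline I\le\overline I$ we may choose $\mathbf X\in\mathcal S_\delta$ and rates with $C<R<R'<\overline I(\mathbf X;\mathbf Z)$. The probability in (14) does not tend to one. The codes in (14) therefore have rate at least $R$, meet the detection constraint, and satisfy $\liminf_n\epsilon_n<1$. ∎

## III. Previous Work Revisited

This section compares the proof with the two standard routes. It is not needed for the results above.

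### A. Feinstein Codes

The achievability proof in [1] obtains a code from Feinstein's lemma in its equation (32), and ends with the security of the input in its equation (35). Security of the input does not pass to this code.

*Example 1:* Let both channels be noiseless and binary, and let the steganalyzer pass only the all-zero word. Let $X^n$ be that word with probability $1/2$, and otherwise uniform on the other words. Then $\mathbf X\in\mathcal S_{1/2}$.

The ratio $L(X^n,Z^n)$ equals $2$ or $2(2^n-1)$, each with probability $1/2$. So $J(R|\mathbf X)=1/2$ for $0<R<\log2$, and by Theorem 2.1 all these rates are $(\frac12,\frac12)$-securely achievable.

At such a rate, Feinstein's construction bounds the error of every message by $\frac12+o(1)$. On a noiseless channel this forces the codewords to be distinct, so

$$\delta_n\ge1-1/M_n\to1.$$

By contrast, for even $M$ the first $M/2$ slices in Lemma 2.1 are concentrated on the all-zero word. The stratified code repeats that word, as the detection constraint requires.

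### B. Independent, Identically Distributed Codewords

The shortest standard repair we know draws all codewords independently from $p_{X^n}$. A union bound like the one above shows that the mean error is at most the right side $b$ of (9). A second argument is then needed to select a codebook.

The variance of $\delta_n$ is at most $1/(4M)$. If $\eta>0$ and $4M\eta^2>1$, Chebyshev's inequality and conditioning on the event $\delta_n\le E\,d_n(X^n)+\eta$ give a code with

$$\delta_n\le E\,d_n(X^n)+\eta,\qquad \epsilon_n\le\frac{b}{1-1/(4M\eta^2)}.\tag{18}$$

One then chooses $\eta_n\to0$ with $M_n\eta_n^2\to\infty$, and treats rate zero separately.

Sorting the input replaces the variance estimate, the conditioning, the parameter $\eta_n$ and the separate case by the single sum (11). It also removes both losses in (18).

## IV. Conclusions

The $(\epsilon,\delta)$-secure capacity formula has been proved in the generality in which Harmsen and Pearlman stated it. The simplification lies in the direct part. Ordering the slices settles detection, and because the slices add up to the input distribution, the usual union bound still settles the error.

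## Appendix A
### General Alphabets

We define $L$ and verify (4) and (5) without assuming countability. Let $\pi=p_{X^n}\times p_{Z^n}$. By the Lebesgue decomposition, there is a $\pi$-null set $N$ outside which $p_{X^nZ^n}$ has a density with respect to $\pi$. Let $L$ be this density off $N$, and $+\infty$ on $N$. This is the usual meaning of (3).

For every set $\mathcal D$, Tonelli's theorem gives

$$\int_{\mathcal D}E\,L(X^n,\mathbf z)\,p_{Z^n}(d\mathbf z)=p_{X^nZ^n}\big((\mathcal X^n\times\mathcal D)\setminus N\big)\le p_{Z^n}(\mathcal D).$$

Hence $E\,L(X^n,\mathbf z)\le1$ outside a $p_{Z^n}$-null set of $\mathbf z$. Redefine $L(\cdot,\mathbf z)=0$ on that set. The change is on a null set for both $\pi$ and $p_{X^nZ^n}$, so the distribution of $i(X^n;Z^n)$ is unaffected. Markov's inequality now gives (4) for every $\mathbf z$.

For (5), let $F=\{\mathbf x\}\times\{\mathbf z\in\mathcal D:L(\mathbf x,\mathbf z)\le\theta\}$. The set $F\cap N$ lies where $L$ was redefined, so it is $p_{X^nZ^n}$-null. Therefore

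$$p_{X^nZ^n}(F)=\int_F L\,d\pi\le\theta\,\Pr\{X^n=\mathbf x\}\,p_{Z^n}(\mathcal D).$$

Dividing by $\Pr\{X^n=\mathbf x\}>0$ gives (5). ∎
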